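# How Many Joint Clusters Can Be Seen? Contiguity Classes of Multi-View Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several datasets on the same entities define joint clusters, the non-empty intersections of the single-view clusters. The Khatri–Rao method counts them when every view can be clustered consistently. We determine what can be learned when no view can. The views may be weighted networks, random dot product graphs of large average degree, or high-dimensional Gaussian mixtures, and the latent positions may have any bounded joint law. A finite-dimensional variational problem selects a subspace in each view. We call the projection of the latent law on these subspaces its visible part. Outside finitely many signal strengths, two models are mutually contiguous if their visible parts agree up to rotation, and otherwise they can be told apart with exponentially small error. The number of atoms of the visible part is the rank of a transposed Khatri–Rao product of coarsened clusterings. We estimate it consistently and prove that no procedure can certify more joint clusters.

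## 1. Introduction

### 1.1 Background and Motivation

One dataset may merge groups that another separates. Gao, Lubberts & Pensky (2026) observe that the resulting number $K$ of joint clusters is the rank of the transposed Khatri–Rao product of the single-view clustering matrices. Their method, KRAFTY, reads $K$ from a scree plot. Its guarantees require consistent estimates in every view, and they ask what the joint structure can offer for noisier inputs.

Once a fixed fraction of the labels is wrong, empty intersections fill up and the rank no longer gives $K$. To know whether another method could succeed, one must decide when a model can be distinguished from one with fewer joint clusters. Both models then contain detectable structure, whereas the usual impossibility arguments compare a structured model with pure noise.

We settle this question by classifying the models up to contiguity. Every model has a visible part. This part can be estimated, and no consistent test can detect anything beyond it. What is visible in one view depends on all the others.

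### 1.2 Notations

Let $\mathbb X=\mathbb R^{r_1}\times\dots\times\mathbb R^{r_V}$, with elements $x=(x^{(1)},\dots,x^{(V)})$. A matrix on $\mathbb X$ is *view-wise* if it is block diagonal with one block per view. The positive semidefinite and the orthogonal view-wise matrices form the sets $\mathcal S_+$ and $\mathcal O$. We write $a\cdot b$ and $\|a\|$ for the Euclidean or Frobenius product and norm, and $\odot$ for the transposed Khatri–Rao product.

If $x\sim\mu$, then $M\mu$ is the law of $Mx$. We write $\mu\cong\nu$ if $\mu=O\nu$ for some $O\in\mathcal O$. The letters $g,g'$ denote independent standard Gaussian vectors. Contiguity $P_n\lhd Q_n$ means that $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$. Positive constants $c,C$ do not depend on $n$ or on the quantity $d_n$ below.

### 1.3 The Model

The entities have independent latent positions $x_1,\dots,x_n$ with law $\mu$ on $\mathbb X$. Let $X^{(v)}$ have rows $x_i^{(v)}$. For a signal strength $t>0$, put
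$$s_{ij}^{(v)}(x)=(t/n)^{1/2}\,x_i^{(v)}\cdot x_j^{(v)}.$$
Given the positions, the views are independent, and each has one of three types.

* **Weighted network.** We observe independent $T_{ij}^{(v)}\sim N(s_{ij}^{(v)},1)$ for $i<j$. Set $d^{(v)}=\infty$.
* **Binary network.** We observe independent edges $a_{ij}$ with probabilities $p_v+\{p_v(1-p_v)\}^{1/2}s_{ij}^{(v)}$. Set $d^{(v)}=np_v(1-p_v)$ and $T^{(v)}_{ij}=(a_{ij}-p_v)/\{p_v(1-p_v)\}^{1/2}$.
* **Gaussian mixture.** We observe $Y^{(v)}=\{t/(nN_v)\}^{1/4}X^{(v)}\mathcal M^{(v)}+\Xi^{(v)}\in\mathbb R^{n\times N_v}$. The unobserved matrices $\mathcal M^{(v)},\Xi^{(v)}$ have independent standard Gaussian entries. Set $d^{(v)}=N_v/n$ and $T^{(v)}=N_v^{-1/2}Y^{(v)}Y^{(v)\top}$.

In each case $T^{(v)}_{ij}$ has conditional mean $s^{(v)}_{ij}$ for $i<j$. The parameters $p_v,N_v$ may depend on $n$. Let $P_\mu$ be the law of the data, and let $d_n=\min(n,d^{(1)},\dots,d^{(V)})$.

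If $\mu$ has $K$ atoms, these are the joint clusters, and the atoms of its marginals are the single-view clusters. The binary networks are then stochastic block models. General $\mu$ allows mixed memberships and continuous positions. In this scaling, the data carry a bounded amount of information about each entity.

### 1.4 Related Work

The number of communities in one network can be estimated when the signal strength diverges (Wang & Bickel, 2017; Jin et al., 2023). Abbe, Li & Sly (2023) learn the part of a sparse graphon above the Kesten–Stigum threshold. Rush et al. (2023) study low-degree tests between different numbers of communities.

Contiguity to pure noise was proved by Mossel, Neeman & Sly (2015) and Perry et al. (2018), among others. It holds up to the recovery threshold in the rank-one Wigner model (El Alaoui, Krzakala & Jordan, 2020) and in sparse block models (Mossel, Sly & Sohn, 2024). In our terms, these results concern a trivial visible part.

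Our variational problem is the known replica-symmetric formula (Lelarge & Miolane, 2019; Barbier & Reeves, 2020). Yang, Sen & Lu (2026) use such a formula in studying weak recovery from several views. It gives expected log-likelihoods up to $o(n)$, which is too coarse for contiguity. El Alaoui, Krzakala & Jordan (2017) found the constant-order correction in rank one, assuming an asymmetric prior above the threshold. We know of no earlier contiguity classification for models with non-trivial visible parts.

Our upper bound develops the overlap decomposition of El Alaoui & Krzakala (2018), and our lower bound is the Guerra interpolation of Krzakala, Xu & Zdeborová (2016). Contiguity is transferred between data types by less-noisy comparison, an idea used for reconstruction problems by Polyanskiy & Wu (2020). The leading-order universality in Lemma 6 is of the kind proved by Deshpande, Abbe & Montanari (2017) and Montanari & Wu (2024).

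Section 2 defines the visible part and its estimator. Section 3 states the results, and Section 4 computes two examples. All proofs are in the Appendix.

## 2. Methodology

### 2.1 The Visible Part of a Model

For $q\in\mathcal S_+$, consider a single observation $y=q^{1/2}x+g$ with $x\sim\mu$. Define
$$\psi(q)=\mathrm{KL}\{\mathrm{law}(y)\,\|\,N(0,I)\},\qquad \Psi_t(q)=\psi(q)-\frac{\|q\|^2}{4t},\qquad \phi_\mu=\max_{q\in\mathcal S_+}\Psi_t(q).\tag{1}$$
Let $\Sigma$ and $\Sigma(q)$ be the view-wise matrices whose blocks are the second moments of $x^{(v)}$ and of $E(x^{(v)}\mid y)$, respectively. Let $\Gamma=\mathrm{cov}(x\mid y)$, including its cross-view blocks.

**Proposition 1 (Structure of the maximizers).** *Let $\mu$ have bounded support, let $q$ maximize $\Psi_t$, and let $\Pi$ be the orthogonal projection on its range.*

*(a) $q=t\Sigma(q)$ and $E(x\mid\Pi x)=\Pi x$.*

*(b) $t\,E\,\mathrm{tr}(m^\top\Gamma m\Gamma)\le\|m\|^2$ for every view-wise matrix $m$.*

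*(c) If $t'>t$ and $q'$ maximizes $\Psi_{t'}$, then $q/t\preceq q'/t'$.*

*(d) If $\mu$ has $K$ atoms, then $\|q/t-\Sigma\|^2\le4t^{-1}\log K$.*

Call $t$ *regular* for $\mu$ if all maximizers, at all strengths near $t$, have the same range. By (c), at most $\sum_vr_v$ values are not regular. For regular $t$, write $\Pi_t$ for the projection on this range. The *visible part* of $\mu$ and the *visible number of joint clusters* are
$$\mu_t=\Pi_t\mu,\qquad K(t)=|\mathrm{supp}\,\mu_t|\in\{1,2,\dots,\infty\}.$$

Suppose that $\mu$ has $K$ atoms. Since $\Pi_t$ is view-wise, it merges clusters within each view. If $\bar Z^{(v)}$ are the merged clustering matrices, then, with probability tending to one,
$$K(t)=\mathrm{rank}\big(\bar Z^{(1)}\odot\dots\odot\bar Z^{(V)}\big).$$

### 2.2 An Estimation Algorithm

For a candidate law $\nu$, define the score
$$\Lambda(\nu)=\log\int\exp\Big[\sum_v\sum_{i<j}\big\{s^{(v)}_{ij}(x)T^{(v)}_{ij}-\tfrac12s^{(v)}_{ij}(x)^2\big\}\Big]\,\nu^{\otimes n}(dx).$$
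Following the one-sided principle of Donoho (1988), we report the simplest model that fits.

> **Algorithm 1. Counting visible joint clusters**
>
> **Input:** $T^{(1)},\dots,T^{(V)}$; the dimensions $r_v$; the scale $t$; a bound $\ell$ on $\|x_i\|$.
>
> **Output:** $\hat K$ and $\hat\mu$.
>
> **1:** Take the grid of mesh $(\log n)^{-2}$ in the ball of radius $\ell$. Let $\mathcal N_n$ be the set of laws on this grid with masses proportional to integers in $\{0,\dots,n\}$.
>
> **2:** Put $\epsilon_n=d_n^{-1/4}+1/\log n$ and $\mathcal C_n=\{\nu\in\mathcal N_n:\Lambda(\nu)\ge\max_{\mathcal N_n}\Lambda-n\epsilon_n\}$.
>
> **3:** Let $\hat K$ be the smallest number of atoms of a law in $\mathcal C_n$. Let $\hat\mu$ minimize $\int\|x\|^2d\nu$ over $\mathcal C_n$.

Knowing $t$ is only a normalization, since it can be absorbed into $\mu$. Upper bounds on the $r_v$ suffice.

## 3. Theoretical Results

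### 3.1 Assumptions

**Assumption 1 (Bounded positions).** The space $\mathbb X$, the strength $t$ and the latent laws do not depend on $n$. The laws are supported in the ball of radius $\ell$.

**Assumption 2 (Regular strength).** The value $t$ is regular for the latent laws under consideration.

We assume no balance, separation or symmetry, and the positions may depend on each other arbitrarily across views.

### 3.2 Which Models Can Be Distinguished

**Theorem 1 (Classification up to contiguity).** *Let $\mu$ and $\nu$ satisfy Assumptions 1 and 2. There is a constant $d_0=d_0(\mu,\nu,t)$ such that the following hold whenever $d_n\ge d_0$ for all large $n$.*

*(i) $P_\mu$ and $P_{\mu_t}$ are mutually contiguous.*

*(ii) If $\mu_t\cong\nu_t$, then $P_\mu$ and $P_\nu$ are mutually contiguous.*

*(iii) If $\mu_t\not\cong\nu_t$, some test between $P_\mu$ and $P_\nu$ has both error probabilities at most $Ce^{-cn}$.*

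The theorem covers degrees and ratios $N_v/n$ that diverge arbitrarily slowly, as well as large constant ones. The classification is the same for every combination of data types.

### 3.3 Estimating the Number of Joint Clusters

**Theorem 2 (Consistent estimation).** *Let Assumptions 1 and 2 hold and $d_n\to\infty$. Under $P_\mu$, Algorithm 1 satisfies $\hat K\to K(t)$ in probability. Also $\hat\mu\to\mu_t$ weakly in probability, up to a rotation in $\mathcal O$.*

**Theorem 3 (No procedure certifies more).** *Under the same conditions, let $\tilde K$ be any estimator that does not overestimate, in the sense that $P_\nu(\tilde K>|\mathrm{supp}\,\nu|)\to0$ for every law $\nu$ on the ball. Then $P_\mu\{\tilde K>K(t)\}\to0$.*

If $\mu$ has $K$ atoms, Proposition 1 shows that $K(t)$ is a non-decreasing step function that reaches $K$ at a finite threshold. Above the threshold, $\hat K=K$ with probability tending to one. Below it, the data are contiguous to data with fewer joint clusters. By Proposition 1(a), $K(t)=K$ exactly when $\mu_t=\mu$, so the whole model becomes estimable at the same threshold.

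## 4. Examples

Take $t=1$ and $x^{(v)}=\lambda_v^{1/4}\sigma_v$, where each $\sigma_v$ is a uniform sign. On its own, view $v$ is contiguous to pure noise when $\lambda_v<1$.

### 4.1 Many Weak Views

Let $\lambda_v=\lambda$, and let all pairwise correlations equal $\rho\ne0$. Suppose that $\lambda\{1+(V-1)\rho^2\}>1$, a spectral condition of the kind in Yang, Sen & Lu (2026).

Proposition 1(b) with $m=I$ rules out $q=0$, so some view is visible. By Proposition 1(a), a view correlated with a visible view is itself visible. Hence all joint clusters, up to $2^V$ of them, are counted correctly. This holds even when no view alone can be distinguished from noise.

### 4.2 A Threshold Set by Another View

Let $\sigma_1,\sigma_2$ be independent and $\sigma_3=\sigma_1\sigma_2$, so that $K=4$. Take $\lambda_2=\lambda_3=\lambda$. Put $\varphi(r)=E\tanh^2(r+r^{1/2}g)$, and let $\omega\in(0,1)$ solve $\omega=\varphi(\lambda_1\omega)$.

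**Proposition 2 (Parity model).** *For all sufficiently large $\lambda_1$, we have $K(1)=2$ if $\lambda(1+\omega)<1$, and $K(1)=4$ if $\lambda(1+\omega)>1$. In both cases $t=1$ is regular.*

The threshold $1/(1+\omega)$ lies strictly between the single-view value $1$ and the value $1/2$ obtained by revealing $\sigma_1$. So Theorem 1 cannot be proved by conditioning on the visible labels.

## 5. Discussion

The Khatri–Rao description of joint clusters survives without consistent clustering, provided that each view is first coarsened as prescribed by (1). The resulting rank is exactly what the data can certify.

Several questions remain. Algorithm 1 takes exponential time and treats the baseline densities $p_v$ as known. Computational gaps are expected in these models, so efficient methods may see fewer clusters. The proof uses positive semidefinite signals and does not cover indefinite ones. We also leave open the finitely many irregular strengths and the case of small $d_n$.

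## Appendix. Proofs

### A.1 A Gaussian Reference Experiment

For $t\ge0$ and $h\in\mathcal S_+$, the reference experiment observes
$$G^{(v)}=\{t/(2n)\}^{1/2}X^{(v)}X^{(v)\top}+W^{(v)},\qquad y_i'=h^{1/2}x_i+g_i',$$
where all $n^2$ entries of each $W^{(v)}$ are independent standard Gaussians. It can be simulated from the experiment with any larger $t$ and $h$. Two vector observations with matrices $h$ and $b$ are equivalent to one with $h+b$.

For a prior $\alpha$ on $\mathbb X^n$ with bounded support, let $L_\alpha$ be the likelihood ratio against pure noise. Put $F_\alpha(t,h)=E_\alpha\log L_\alpha$, and let $\mathbb G_{\alpha,t}$ be the law of $G=(G^{(v)})$ alone. We write $\nu$ for the prior $\nu^{\otimes n}$.

Let $R(x,x')$ be the view-wise matrix with blocks $n^{-1}\sum_ix_i^{(v)}x_i'^{(v)\top}$. For two independent posterior draws $x,x'$, Gaussian integration by parts gives the standard identities (Payaró & Palomar, 2009)
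$$\partial_tF_\alpha=\tfrac n4E\|R\|^2,\quad\nabla_hF_\alpha=\tfrac n2ER,\quad\nabla\psi=\tfrac12\Sigma(q),\quad\nabla^2\psi[\delta,\delta]=\tfrac12E\,\mathrm{tr}(\delta\Gamma\delta\Gamma).\tag{A1}$$
They hold up to the boundary of $\mathcal S_+$. The matrix $ER$ averages second moments of posterior means, so it increases with $h$ in the semidefinite order.

**Lemma 1.** *For every prior $\alpha$ and every $b\in\mathcal S_+$, $F_\alpha(t,h)\ge F_\alpha(0,h+b)-n\|b\|^2/(4t)$.*

*Proof.* The derivative of $s\mapsto F_\alpha\{st,h+(1-s)b\}$ is $nE(t\|R\|^2/4-b\cdot R/2)\ge-n\|b\|^2/(4t)$. ∎

For the upper bound, let $\mathcal A_n$ be the set of view-wise matrices with entries in $n^{-1/2}\mathbb Z$ and norm at most $t\ell^2$. Assign any view-wise matrix $A=A(m)$ to each $m$, and define
$$f_m(x^*,g,g')=\log\int e^{\,g\cdot Ax-\frac12\|Ax\|^2+x^*\cdot mx+(h^{1/2}x^*+g')\cdot h^{1/2}x-\frac12x\cdot hx}\,\nu(dx)+\frac{\|AA^\top\|^2-2\|m\|^2}{4t}.$$

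**Lemma 2.** *Let $\nu$ be supported in the ball. Conditionally on any true positions $x_i^*$ in the ball,*
$$E\log L_\nu\le C+E\log\sum_{m\in\mathcal A_n}\exp\Big\{\sum_if_m(x_i^*,g_i,g_i')\Big\}.$$

*Proof.* Condition also on the $g_i'$. The log-likelihood ratio of $G$ at $x$ is
$$H(x)-\tfrac12\mathrm{var}\,H(x)+\tfrac{tn}2\|R(x^*,x)\|^2,$$
where $H$ is a centred Gaussian process with covariance $tn\|R(x,x')\|^2/2$. Round $tR(x^*,x)$ towards zero to get $m=m(x)\in\mathcal A_n$. The last term is then $\sum_ix_i^*\cdot mx_i-n\|m\|^2/(2t)+O(1)$.

Write $A_x=A\{m(x)\}$. With an independent standard Gaussian matrix $W'$, set
$$H_1(x)=H(x)+\{n/(2t)\}^{1/2}\,W'\cdot A_xA_x^\top,\qquad H_2(x)=\sum_ig_i\cdot A_xx_i.$$
By Jensen's inequality, replacing $H$ by $H_1$ while keeping the term $\mathrm{var}\,H$ can only increase $E\log L_\nu$. Moreover,
$$\tfrac12\mathrm{var}\,H=\tfrac12\mathrm{var}\,H_1-\frac n{4t}\|A_xA_x^\top\|^2,\qquad(\mathrm{cov}_{H_1}-\mathrm{cov}_{H_2})(x,x')=\frac n{2t}\|tR(x,x')-A_x^\top A_{x'}\|^2\ge0.$$

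Kahane's (1985) inequality states that, for a finite measure $\pi$, the quantity $E\log\int e^{H-\mathrm{var}H/2}d\pi$ decreases when the covariance of $H$ increases pointwise. So we may replace $H_1-\frac12\mathrm{var}\,H_1$ by $H_2-\frac12\mathrm{var}\,H_2$. Finally, split the integral according to $m(x)$ and extend each piece to all $x$. Each piece then factorizes over $i$. ∎

The *polar choice* writes $m=bO$ with $b\in\mathcal S_+$ and $O\in\mathcal O$, and takes $A=b^{1/2}O$. The integral in $f_m$ is then a likelihood ratio evaluated at $(b^{1/2}x^*+g,\ h^{1/2}x^*+g')$. Hence, for $x^*\sim\mu$,
$$Ef_m=\psi(b+h)-\frac{\|b\|^2}{4t}-D_h(b,O).\tag{A2}$$
Here $D_h(b,O)$ is the Kullback–Leibler divergence of the law of that pair from the law of $(b^{1/2}Ox+g,\ h^{1/2}x+g')$ with $x\sim\nu$.

The $f_m$ are uniformly sub-Gaussian and $|\mathcal A_n|\le n^C$. So Lemma 2 gives $E_\mu\log L_\nu\le n\max_mEf_m+C(n\log n)^{1/2}$. Taking $\nu=\mu$ and using Lemma 1, we get
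$$\phi(t,h):=\lim_nn^{-1}F_\mu(t,h)=\max_{b\in\mathcal S_+}\{\psi(b+h)-\|b\|^2/(4t)\}.\tag{A3}$$
Taking $h=0$, we get, uniformly in $\nu$,
$$E_\mu\log L_\nu\le n\{\phi_\mu-\Delta(\mu,\nu)\}+C(n\log n)^{1/2},\qquad\Delta(\mu,\nu)=\min_{b,O}\{\phi_\mu-\Psi_t(b)+D_0(b,O)\}\ge0.\tag{A4}$$
Since $\Psi_t(b)\to-\infty$ as $\|b\|\to\infty$, the minimum is attained, and $\Delta(\mu,\cdot)$ is weakly lower semicontinuous.

### A.2 Proof of Proposition 1

(a) Let $M=2\nabla\Psi_t(q)=\Sigma(q)-q/t$. Maximality gives $M\preceq0$ and $M\cdot q=0$, so $Mq=0$. On the kernel of $q$, the quadratic form of $M$ equals that of $\Sigma(q)\succeq0$. Thus $M=0$.

It follows that $(I-\Pi)E(x\mid y)=0$. Gaussian convolution is injective on finite signed measures, so $E\{(I-\Pi)x\mid q^{1/2}x\}=0$.

(b) The gradient vanishes, so the second-order condition gives $tE\,\mathrm{tr}(\delta\Gamma\delta\Gamma)\le\|\delta\|^2$ for $\delta\in\mathcal S_+$. Write $m=bO$ and $A=b^{1/2}O$. Then
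$$\mathrm{tr}(m^\top\Gamma m\Gamma)=(b^{1/2}\Gamma b^{1/2})\cdot(A\Gamma A^\top).$$
Apply the Cauchy–Schwarz inequality, followed by the second-order condition with $\delta=b$ and $\delta=A^\top A$. Both have norm $\|m\|$.

(c) Put $b_0=(t/t')q'$ and $h=q'-b_0$. The concave quadratic $b\mapsto\|b+h\|^2/(4t')-\|b\|^2/(4t)$ is stationary at $b_0$. Adding it to the inequality $\Psi_{t'}(b+h)\le\Psi_{t'}(q')$ gives
$$\psi(b+h)-\frac{\|b\|^2}{4t}\le\psi(q')-\frac{\|b_0\|^2}{4t}-\Big(\frac1{4t}-\frac1{4t'}\Big)\|b-b_0\|^2.\tag{A5}$$
So $b_0$ is the unique maximizer in (A3).

Monotonicity of $\nabla_hF_\mu$ gives, for $\delta\in\mathcal S_+$,
$$\psi(q+\epsilon\delta)-\psi(q)\le\phi(t,\epsilon\delta)-\phi(t,0)\le\phi(t,h+\epsilon\delta)-\phi(t,h).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Uniqueness of $b_0$ yields $\nabla\psi(q)\cdot\delta\le\nabla\psi(q')\cdot\delta$. Now apply (a).

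(d) We have $\psi(b)=b\cdot\Sigma/2-I(x;y)$, and the mutual information lies in $[0,\log K]$. Thus $\Psi_t(q)\ge\Psi_t(t\Sigma)$ gives $\|q-t\Sigma\|^2/(4t)\le\log K$. ∎

### A.3 The Invisible Part Has Bounded Divergence

Let $\Pi$ project on the range of a maximizer, at any strength. Write $u=\Pi x$ and $w=x-u$, so that $E(w\mid u)=0$. Let $B$ be an event of positive probability determined by $u_1,\dots,u_n$. Let $\alpha$ be $\mu^{\otimes n}$ conditioned on $B$, and let $\bar\alpha$ be the law of $(u_i)$ under $\alpha$.

**Lemma 3.** *If $h=\Pi h\Pi$, then $E_\alpha\log L_{\bar\alpha}\ge F_{\bar\alpha}(t,h)$.*

*Proof.* Data under $\alpha$ are obtained from data under $\bar\alpha$ by adding $\{t/(2n)\}^{1/2}w_i^{(v)}\cdot w_j^{(v)}$ to $G^{(v)}_{ij}$. Given $(u_i)$, this addition has mean zero off the diagonal and non-negative mean on it. The function $\log L_{\bar\alpha}$ is convex in $G$ and non-decreasing in its diagonal entries. Apply Jensen's inequality. ∎

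The next lemma is the main step.

**Lemma 4.** *Let $t<t'$, and let $\Pi$ project on the range of a maximizer $q$ of $\Psi_{t'}$. Uniformly in $n$ and $B$,*
$$\mathrm{KL}(\mathbb G_{\alpha,t}\,\|\,\mathbb G_{\bar\alpha,t})\le C\{1-\log\Pr(B)\}.\tag{A6}$$
*Moreover, $\mathbb G_{\mu,t}$ and $\mathbb G_{\Pi\mu,t}$ are mutually contiguous.*

*Proof.* By Proposition 1(a), we may restrict each view to the span of its support. Take $\nu=\mu$, $b_0=(t/t')q$ and $h=q-b_0$, and put $\phi_0=\psi(q)-\|b_0\|^2/(4t)$. We will construct $A(m)$ with $A(b_0)=b_0^{1/2}$ such that, for $\|m\|\le t\ell^2$ and $x^*\sim\mu$,
$$Ef_m\le\phi_0-c\|m-b_0\|^2,\qquad|f_m-f_{b_0}|\le C\|m-b_0\|(1+\|g\|).\tag{A7}$$
Note that $Ef_{b_0}=\phi_0$.

*Step 1: away from $b_0$.* Use the polar choice. By (A2) and (A5), $Ef_m\le\phi_0$, with equality only if $b=b_0$ and $D_h(b_0,O)=0$. In that case $(q^{1/2}Ox,q^{1/2}x)$ has the same law as $(q^{1/2}x,q^{1/2}x)$. Hence $q^{1/2}Ox=q^{1/2}x$ almost surely, and $m=b_0$. By compactness, (A7) holds outside any fixed neighbourhood of $b_0$.

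*Step 2: the choice near $b_0$.* Split $m$ into blocks $m_{jk}$, where index $0$ refers to the range of $\Pi$ and index $1$ to its kernel. Let $m_{00}=bO$ be the polar decomposition on the range of $\Pi$. It is smooth near $b_0$. For a constant $\kappa\in(0,1)$ chosen below, set
$$Ax=b^{1/2}Ou+A_1w,\qquad A_1=\kappa\,b_0^{-1/2}m_{01}.$$
This choice is Lipschitz in $m$, which gives the second part of (A7).

Let $m^0$ keep only the block $m_{00}$. For $m^0$ our choice is polar. Under the two laws in $D_h(b,O)$, the view-wise cross moments of the pair differ by $b^{1/2}(O-I)\Pi\Sigma\Pi h^{1/2}$. The matrices $b$, $\Pi\Sigma\Pi$ and $h$ are positive definite on the range of $\Pi$.

For any statistic $S$, the Cauchy–Schwarz inequality and the Hellinger bound give
$$(E_PS-E_QS)^2\le2(E_PS^2+E_QS^2)\,\mathrm{KL}(P\|Q).$$
Therefore $D_h(b,O)\ge c\|O-I\|^2$. With (A2) and (A5), this gives
$$Ef_{m^0}\le\phi_0-c\|m_{00}-b_0\|^2.\tag{A8}$$

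*Step 3: the other blocks.* Put $\epsilon=\|m-b_0\|$. Let $\langle\cdot\rangle$ average over $x$ with the weights in the integral defining $f_{m^0}$. These weights depend on $x$ only through $u$, and on $x^*$ only through $u^*$. So $w$ still has conditional mean zero given $u$.

Since $\|AA^\top\|^2=\|b\|^2+2\kappa^2\|m_{01}\|^2+O(\epsilon^3)$, we have
$$f_m-f_{m^0}=\log\langle e^\xi\rangle-\frac{(1-\kappa^2)\|m_{01}\|^2+\|m_{10}\|^2+\|m_{11}\|^2}{2t}+O(\epsilon^3).\tag{A9}$$
Here $\xi=\xi_1+\xi_2+\xi_3-\|A_1w\|^2/2$, with
$$\xi_1=(g-b^{1/2}Ou)\cdot A_1w+u^*\cdot m_{01}w,\qquad\xi_2=w^*\cdot m_{10}u,\qquad\xi_3=w^*\cdot m_{11}w.$$

The conditional centring of $w$ and $w^*$ makes each $E\langle\xi_j\rangle$ vanish. It also makes the expected covariance under $\langle\cdot\rangle$ of any two distinct $\xi_j$ vanish. As $|\xi|\le C\epsilon(1+\|g\|)$, Taylor's formula gives
$$E\log\langle e^\xi\rangle=-\tfrac12E\langle\|A_1w\|^2\rangle+\tfrac12\sum_{j=1}^3E\big(\langle\xi_j^2\rangle-\langle\xi_j\rangle^2\big)+O(\epsilon^3).$$
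These terms are quadratic in the other blocks and smooth in $m_{00}$. We may therefore evaluate them at $m_{00}=b_0$, at a further cost $O(\epsilon^3)$.

At that point, $\langle\cdot\rangle$ is the posterior given $y=b_0^{1/2}x^*+g$ and $y'=h^{1/2}x^*+g'$. These together are equivalent to one observation with matrix $q$. The posterior covariance is block diagonal, with blocks $\Gamma_0$ for $u$ and $\Gamma_1$ for $w$. By Proposition 1(b),
$$\tau_{jk}:=E\,\mathrm{tr}(m_{jk}^\top\Gamma_jm_{jk}\Gamma_k)\le\|m_{jk}\|^2/t'.$$
The expected variances of $\xi_2$ and $\xi_3$ are $\tau_{10}$ and $\tau_{11}$.

To treat $\xi_1$, put $\tilde g=y-b_0^{1/2}x$. Then $\langle\xi_1\rangle=0$ and
$$\xi_1=\tilde g\cdot A_1w+(1-\kappa)\,u^*\cdot m_{01}w.$$
The triple $(x,y,y')$ has the same law as $(x^*,y,y')$, so $\tilde g$ is standard Gaussian and independent of $(x,y')$. In the cross term of $\xi_1^2$ we may replace $u^*$ by $E(u^*\mid y,y')$, whose Jacobian in $y$ is $\Gamma_0b_0^{1/2}$. Integration by parts in $\tilde g$ yields
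$$E\langle\xi_1^2\rangle\le E\langle\|A_1w\|^2\rangle+2\kappa(1-\kappa)\tau_{01}+\ell^4(1-\kappa)^2\|m_{01}\|^2.$$

Substituting into (A9), we obtain
$$Ef_m-Ef_{m^0}\le(1-\kappa)\Big\{\frac\kappa{t'}-\frac{1+\kappa}{2t}+\frac{\ell^4(1-\kappa)}2\Big\}\|m_{01}\|^2-\Big(\frac1{2t}-\frac1{2t'}\Big)\big(\|m_{10}\|^2+\|m_{11}\|^2\big)+O(\epsilon^3).$$
The expression in braces tends to $1/t'-1/t<0$ as $\kappa\uparrow1$. Fix $\kappa<1$ for which it is negative. Together with (A8), this proves (A7) in a small neighbourhood of $b_0$, and hence everywhere.

*Step 4: summing over $m$.* Let $U_m=\sum_i(f_m-f_{b_0})(x_i^*,g_i,g_i')$. Under the unconditioned prior, (A7) gives
$$Ee^{\gamma U_m}\le\exp\{-n(c\gamma-C\gamma^2)\|m-b_0\|^2\}.$$
Fix a small $\gamma\in(0,1)$. Since $\mathcal A_n$ has mesh $n^{-1/2}$, we get $\sum_mEe^{\gamma U_m}\le C$. Therefore
$$E_\alpha\log\sum_me^{U_m}\le\gamma^{-1}\log\sum_mE_\alpha e^{\gamma U_m}\le C\{1-\log\Pr(B)\}.$$
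Since $L_\alpha\le L_\mu/\Pr(B)$, Lemma 2 now gives
$$F_\alpha(t,h)\le E_\alpha\sum_if_{b_0}+C\{1-\log\Pr(B)\}.$$

The quantity $\sum_if_{b_0}+n\|b_0\|^2/(4t)$ is a log-likelihood ratio for the observations $(y_i,y_i')$. These observations have the same law under $\alpha$ and $\bar\alpha$. By non-negativity of the divergence, the mean of this quantity is at most $F_{\bar\alpha}(0,q)$. Lemma 1 then gives $E_\alpha\sum_if_{b_0}\le F_{\bar\alpha}(t,h)$.

By Lemma 3, the divergence between the two laws of $(G,y')$ is
$$F_\alpha-E_\alpha\log L_{\bar\alpha}\le F_\alpha-F_{\bar\alpha}\le C\{1-\log\Pr(B)\}.$$
Discarding $y'$ proves (A6).

*Step 5: mutual contiguity.* For any event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2.\tag{A10}$$
Hence (A6), with $B$ the whole space, gives $\mathbb G_{\mu,t}\lhd\mathbb G_{\Pi\mu,t}$.

For the converse, suppose that $\mathbb G_{\mu,t}(E_n)\to0$ and $\mathbb G_{\Pi\mu,t}(E_n)\ge2c$ along a subsequence. Let $B$ be the set of $(u_i)$ given which $E_n$ has probability at least $c$ in the projected model. Then $\Pr(B)\ge c$.

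Take $t_1\in(t,t')$ and $\rho=(t/t_1)^{1/2}$. Generate $G=\rho G_1+(1-\rho^2)^{1/2}W'$ from data $G_1$ of strength $t_1$ and fresh noise $W'$. Put $k(G_1)=\Pr(G\in E_n\mid G_1)$. The mean of $k$ under $\alpha$ tends to zero, so $\mathbb G_{\alpha,t_1}(k\le\delta_n)\to1$ for some $\delta_n\to0$. By (A6) at $t_1$ and (A10), $\mathbb G_{\bar\alpha,t_1}(k\le\delta_n)\ge c'>0$. Fix $(u_i)\in B$ given which this event has probability at least $c'$.

Given $(u_i)$, the centred versions of $G_1$ and $G$ are $\rho$-correlated standard Gaussian vectors. For such a pair, reverse hypercontractivity (Borell, 1982) states that an event about the first and an event about the second, of probabilities $p_1$ and $p_2$, occur together with probability at least $(p_1p_2)^{1/(1-\rho)}$. Thus
$$\delta_n\ge\Pr\{k(G_1)\le\delta_n,\ G\in E_n\mid(u_i)\}\ge(cc')^{1/(1-\rho)},$$
a contradiction. ∎

### A.4 Passing to Networks and Mixtures

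**Lemma 5.** *Let $t<t_1$, and let $\mu,\nu$ be supported in the ball. If $d_n$ exceeds a sufficiently large constant, then $\mathbb G_{\mu,t_1}\lhd\mathbb G_{\nu,t_1}$ implies $P_\mu\lhd P_\nu$.*

*Proof.* Say that one observation *dominates* another if, for every pair of priors on positions in the ball, it gives at least as large a $\chi^2$-divergence. It then also gives at least as large a Kullback–Leibler divergence (Makur & Polyanskiy, 2018), because
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\{P\,\|\,(1-s)P+sQ\}\,\frac{ds}s.$$
By the chain rule, replacing conditionally independent observations one at a time by dominating ones can only increase the joint divergence. We bound $\chi^2(P\|Q)$ from below by $(E_Pf-E_Qf)^2/E_Qf^2$.

*Edges.* Suppose that the means of $s_{ij}$ under the two priors differ by $\delta$. A binary edge has $\chi^2\le(1+Cd_n^{-1/2})\delta^2$. The variable $(G_{ij}+G_{ji})/\sqrt2$ at strength $t_1$ has $\chi^2\ge(t_1/t)\delta^2/(1+C/n)$, so it dominates. A weighted edge can be simulated from the same variable.

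*Columns.* A column of a mixture view has law $N(0,I+\beta S)$, where $S=XX^\top/n$ and $\beta^2=tn/N$. Let $\delta_k$ be the difference between the two prior means of $S^{\otimes k}$. The density of the column relative to $N(0,I)$ is at least $e^{-\beta\ell^2/2}$. Its Hermite expansion and Wick's formula give
$$\chi^2\le e^{\beta\ell^2/2}\sum_{k\ge1}\frac{\{(2k-1)!!\}^2}{(2k)!}\beta^{2k}\|\delta_k\|^2\le e^{\beta\ell^2/2}\Big(\frac{\beta^2}2\|\delta_1\|^2+\sum_{k\ge2}\beta^{2k}\|\delta_k\|^2\Big).$$

Fix $t_2\in(t,t_1)$ and put $a=t_2n/(2N)$. Draw and reveal an integer $J$, equal to $k\ge2$ with probability $2\{\beta^2(1+\ell^4)\}^k$ and equal to $1$ otherwise.

* If $J=1$, observe $a^{1/2}S+W$. Its inner product with $\delta_1$ shows that $\chi^2\ge a\|\delta_1\|^2/(1+a\ell^4)$.
* If $J=k\ge2$, observe $k$ copies of $S+W$ with independent noise. The inner product of their tensor product with $\delta_k$ shows that $\chi^2\ge\|\delta_k\|^2/(1+\ell^4)^k$.

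Averaging over $J$ shows that this observation dominates the column when $\beta$ is small.

Given the $J$'s, the $N$ replacements are equivalent to one observation $a_*^{1/2}S+W$, with $a_*\le t_2n/2+\sum J1_{\{J\ge2\}}$. The last sum has mean and variance at most $Cn\beta^2$. For small $\beta$, therefore, $a_*\le t_1n/2$ with probability $1-o(1)$. On that event the replacements can be simulated from $G^{(v)}$ at strength $t_1$.

*Conclusion.* Apply these comparisons to the priors $\mu^{\otimes n}$ and $\eta\mu^{\otimes n}+(1-\eta)\nu^{\otimes n}$, for fixed $\eta\le1/2$. Their divergence in any experiment is at most $\log(1/\eta)$. Hence, for $M\ge1$,
$$\mathrm{KL}\{P_\mu\,\|\,\eta P_\mu+(1-\eta)P_\nu\}\le\log(2M)+\mathbb G_{\mu,t_1}\Big(\frac{d\mathbb G_{\mu,t_1}}{d\mathbb G_{\nu,t_1}}>M\Big)\log\frac1\eta+o(1).$$
Suppose that $P_\nu(E_n)\to0$ and $P_\mu(E_n)\ge c$ along a subsequence. By (A10), the left side is at least $c\log(1/\eta)-\log2-o(1)$. By the assumed contiguity, choose $M$ so that the probability on the right is eventually below $c/2$. A small $\eta$ now gives a contradiction. ∎

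**Lemma 6.** *Let $h=0$, and let $d_n$ exceed a sufficiently large constant. Uniformly over laws $\mu,\nu$ on the ball and $0\le z\le n$,*
$$P_\mu\big\{|\Lambda(\nu)-E_\mu\log L_\nu|>Cnd_n^{-1/2}+z\big\}\le4e^{-cz^2/n}.$$

*Proof.* Condition on the true positions. The random part of the exponent in $\Lambda$ is a sum of independent processes $H_l(x)$, one per network pair or mixture column. Put $\sigma_l^2=1/n$ for a pair and $\sigma_l^2=n/N_v$ for a column, so that $\sum_l\sigma_l^2\le Cn$. For every $x$,
$$E\,H_l^2e^{2|H_l|}\le C\sigma_l^2,\qquad E\,|H_l|^3e^{2|H_l|}\le C\sigma_l^2d_n^{-1/2}.\tag{A11}$$
For a weighted pair this is immediate, and for a binary pair it follows from $|H_l|\le Cd_n^{-1/2}$. For a column $y$, we have $H_l=\beta y^\top S^\circ y/2$, where $S^\circ$ is $S$ with its diagonal removed. This Gaussian quadratic form has sub-exponential norm $O(\beta)$, which gives (A11).

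Replace the $H_l$ one at a time by Gaussian processes with the same means. Use covariance $s_{ij}(x)s_{ij}(x')$ for a pair and $N_v^{-1}\sum_{i<j}s_{ij}(x)s_{ij}(x')$ for a column. These covariances differ from the original ones by $O(\sigma_l^2d_n^{-1/2})$, and the new processes also satisfy (A11).

Let $\langle\cdot\rangle$ average over $x$ with the weights given by the other terms. Taylor's formula gives
$$\log\langle e^{H_l}\rangle=\langle H_l\rangle+\tfrac12\big(\langle H_l^2\rangle-\langle H_l\rangle^2\big)+O\big(\langle|H_l|^3e^{2|H_l|}\rangle\big).$$
So the replacements change the conditional mean of $\Lambda$ by $O(nd_n^{-1/2})$ in total. They produce the reference experiment without its diagonal. The diagonal adds an independent Gaussian process of bounded mean and variance, which changes the mean by $O(1)$ by Jensen's inequality.

For the fluctuations, put $\zeta=\log\langle e^{H_l}\rangle$. The function $s\log^2s$ is convex and increasing on $[1,\infty)$, so $\zeta^2e^{|\zeta|}\le\langle H_l^2e^{|H_l|}\rangle$. By (A11), the $l$th Doob increment of $\Lambda$ has conditional moment generating function at most $e^{C\gamma^2\sigma_l^2}$ for $|\gamma|\le1/2$. This gives the stated concentration around the conditional mean.

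Finally, changing one true position changes the conditional mean of $\log L_\nu$ by $O(1)$. The bounded differences inequality completes the proof. ∎

### A.5 Proof of Theorems 1–3

*Theorem 1(i) and (ii).* By regularity, $\Pi_{t'}=\Pi_t$ for some $t'>t$. Apply Lemma 4 at a strength $t_1\in(t,t')$, and then Lemma 5 in both directions. This proves (i). View-wise rotations do not change the law of the data, so (ii) follows.

*Two facts.* Lemmas 3 and 1 give
$$E_\mu\log L_{\mu_t}\ge F_{\mu_t}(t,0)\ge n\phi_\mu.\tag{A12}$$
Next, suppose that $\Delta(\mu,\nu)=0$. Then $b^{1/2}\mu=b^{1/2}O\nu$ for some maximizer $b$ and some $O\in\mathcal O$. Applying the pseudo-inverse of $b^{1/2}$ shows that
$$\Delta(\mu,\nu)=0\quad\Longrightarrow\quad\mu_t=\Pi_tO\nu\ \text{ for some }O\in\mathcal O.\tag{A13}$$
In this case $\nu$ has at least $K(t)$ support points, and its second moment $\int\|x\|^2d\nu$ is at least that of $\mu_t$. Equal second moments force $\nu\cong\mu_t$.

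*Theorem 1(iii).* By Lemma 6, (A4) and (A12), the statistic $\Lambda(\nu_t)/n$ is at least $\phi_\nu$ under $P_\nu$ and at most $\phi_\mu-\Delta(\mu,\nu_t)$ under $P_\mu$. Both statements hold up to any fixed error when $d_0$ is large, except with probability $Ce^{-cn}$.

Thresholding this statistic therefore succeeds if $\phi_\nu>\phi_\mu-\Delta(\mu,\nu_t)$. Likewise, thresholding $\Lambda(\mu_t)$ succeeds if $\phi_\mu>\phi_\nu-\Delta(\nu,\mu_t)$. If both inequalities fail, adding them gives $\Delta(\mu,\nu_t)=\Delta(\nu,\mu_t)=0$. By (A13), the two visible parts then have equal second moments, so $\mu_t\cong\nu_t$. ∎

*Theorem 2.* Let $J_n$ be the number of grid points, which is at most a power of $\log n$. Then $|\mathcal N_n|\le(n+1)^{J_n}$. By Lemma 6 with $z=n^{3/4}$, with probability tending to one,
$$\max_{\nu\in\mathcal N_n}|\Lambda(\nu)-E_\mu\log L_\nu|=o(n\epsilon_n).$$

Construct $\nu_n\in\mathcal N_n$ from $\mu_t$ by rounding positions towards zero onto the grid and replacing each mass $\pi_j$ by the weight $\lceil n\pi_j\rceil$. Then $\nu_n\to\mu_t$ weakly, and $\nu_n$ has at most $K(t)$ atoms.

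Rounding changes each signal matrix by a matrix of bounded rank and norm $O(n^{1/2}/\log^2n)$. Each $G^{(v)}$ has expected operator norm $O(n^{1/2})$, so $E_\mu\log L$ changes by $O(n/\log^2n)$. Reweighting multiplies each mass by at least $(1+J_n/n)^{-1}$, which lowers $\log L$ by at most $J_n$. By (A12),
$$E_\mu\log L_{\nu_n}\ge n\phi_\mu-o(n\epsilon_n).$$
With (A4), this shows that $\nu_n\in\mathcal C_n$ and that every $\nu\in\mathcal C_n$ has $\Delta(\mu,\nu)\le2\epsilon_n$, with probability tending to one.

In particular, $\hat K\le K(t)$. For finite $k<K(t)$, the laws on the ball with at most $k$ support points form a weakly compact set. By (A13) and lower semicontinuity, $\Delta(\mu,\cdot)$ is bounded away from zero on it. So $\hat K>k$ with probability tending to one.

On the same events, every weak limit point $\nu$ of $\hat\mu$ has $\Delta(\mu,\nu)=0$ and second moment at most that of $\mu_t$. By (A13), $\nu\cong\mu_t$. ∎

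*Theorem 3.* By hypothesis, $P_{\mu_t}\{\tilde K>K(t)\}\to0$. Apply Theorem 1(i). ∎

### A.6 Proof of Proposition 2

The function $\varphi$ increases from $0$ to $1$ and is strictly concave (Deshpande, Abbe & Montanari, 2017). Hence $\omega\to1$ and $\lambda_1\varphi'(\lambda_1\omega)\to0$ as $\lambda_1\to\infty$. Take $\lambda_1>1$ so large that the latter quantity is below $1/3$. Also, by Jensen's inequality,
$$1-\varphi(r)=e^{-r/2}E\,\mathrm{sech}(r^{1/2}g)\ge e^{-r}.$$

For a maximizer $q$, put $a_v=\lambda_v^{1/2}q_v$ and $e_v=\varphi(a_v)$. Proposition 1(a) reads $a_v=\lambda_vE\{E(\sigma_v\mid y)^2\}$. Let $\zeta$ be the posterior mean of $\sigma_v$ given its own coordinate of $y$, and $\zeta'$ its posterior mean given the other two coordinates $v',v''$. The joint density of these two observations, relative to the product of their marginals, is $1+\zeta\zeta'$.

Under that product law, $\zeta$ and $\zeta'$ are independent and symmetric. Taking expectations under it and averaging over signs, we get
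$$\frac{a_v}{\lambda_v}=E\frac{(\zeta+\zeta')^2}{1+\zeta\zeta'}=E\frac{\zeta^2+\zeta'^2-2\zeta^2\zeta'^2}{1-\zeta^2\zeta'^2}\le e_v+e_{v'}e_{v''}.\tag{A14}$$
If $a_1=0$, then $\sigma_1$ has posterior variance one, and Proposition 1(b) gives $\lambda_1\le1$. So $a_1>0$.

*Case 1: $a_2=a_3=0$.* Then $a_1=\lambda_1\omega$, and the posterior covariance of $\sigma_2$ and $\sigma_3$ is $E(\sigma_1\mid y)$. Proposition 1(b), with $m$ the identity on views 2 and 3, gives $\lambda(1+\omega)\le1$. Here the projected law has two atoms.

*Case 2: $\max(a_2,a_3)>0$.* Two signs determine the third, so Proposition 1(a) makes all three views visible. Say $a_2\ge a_3$. Concavity and (A14) give
$$e_1-\omega\le\lambda_1\varphi'(\lambda_1\omega)\,(e_1-\omega+e_2^2),$$
so $e_1\le\omega+e_2^2/2$. Therefore
$$e_2+e_2^2/2\le-\log(1-e_2)\le a_2\le\lambda e_2(1+\omega+e_2^2/2)\le\lambda(1+\omega)(e_2+e_2^2/2),$$
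and $\lambda(1+\omega)\ge1$. Here the projected law has four atoms.

Each strict inequality in the proposition excludes one case. Changing $t$ multiplies all the $\lambda_v$ by $t$, and the strict inequalities persist near $t=1$. Hence $t=1$ is regular. ∎
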